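# Battle of Distinct Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Battling-Bandits*, a learner offers $k$ of $n$ arms and observes one winner. Under the *pairwise-subset choice model*, the cost of learning the Condorcet winner is known to be independent of $k$. The algorithms achieving this fill each battle with copies of two arms. We ask what happens when the $k$ arms must be distinct, as on a real menu or results page. Tasks that had the same cost then separate polynomially.

Let the winner have margin $\Delta$ and let $\delta$ be the error probability. *Finding* the winner takes $\Theta((n+k^3)\Delta^{-2}\ln\frac1\delta)$ battles for every $k\le n-\sqrt{\ln n}$. Distinctness is therefore free up to $k\approx n^{1/3}$ and no further. *Certifying* the winner, when no margin is promised, takes $\Theta(nk^2\Delta^{-2}\ln\frac1\delta)$ battles for small $\delta$, which can be $n^{2/3}$ times more. We also determine the cost of shortlisting the winner, and show that the optimal logarithmic regret acquires a factor $k^2$. Our algorithms learn from the arms that they leave out of a battle.

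## 1 INTRODUCTION

Saha and Gopalan [1] introduced Battling-Bandits as an extension of dueling bandits to sets of $k$ arms. For their pairwise-subset choice model they proved that the optimal regret is $\Theta(n\ln T)$ for every $k$. Their battles are multisets, and their optimal algorithm, *Battling-Duel*, offers about $k/2$ copies of each of two arms.

Their motivating applications seldom allow this. A search engine with ten positions cannot show two links five times each. We therefore ask: **how much of the independence from $k$ survives when no arm may be repeated?**

### Related Work

With repetitions, the best guarantee we know is that of Akash, Gajane and Singh [2]. They obtain regret $O(\sum_{a\ne a^*}\ln T/\Delta_a)$, where $\Delta_a$ is the gap of arm $a$ to the Condorcet winner $a^*$. Their algorithm also duplicates two arms, as does the adversarial algorithm of [3].

Battles of distinct arms have been studied under other models. Under Plackett–Luce, $\tilde O(n/\epsilon^2)$ battles find an $\epsilon$-best arm whatever $k$ is [4]. The methods of [5, 6] assume an arm that is the likeliest winner of every set containing it. This fails in the pairwise-subset model (Remark 1). Cesa-Bianchi and Papini [7] study winner feedback on sets with adversarial rewards and a Plackett–Luce winner.

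Condorcet winner identification from duels is studied in [8, 9, 10]. There, finding and certifying both have worst-case cost $\tilde\Theta(n/\Delta^2)$. A gap between holding a good answer and verifying it was shown for $\epsilon$-good arms in ordinary bandits [11]. We know of no earlier bounds for learning the Condorcet winner in the model of [1] without repetitions.

### Proposed Work

One pairwise preference of size $\Delta$ moves a winning probability of order $1/k$ by only $\Delta/k^2$. Detecting it takes about $k^3/\Delta^2$ battles. Simulating a dueling algorithm thus costs about $nk^3/\Delta^2$, or $nk^2/\Delta^2$ if $k$ duels are simulated at once.

To do better, we *bench* a group of $s$ arms and watch how the other winning rates change. This measures every other arm against the group, with a signal $s$ times stronger. We choose the group by exponential weights, capped so that a large group can always be drawn. The full $k^3$ is then paid only when few candidates remain.

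**Contributions.** The table lists the main rates. The first three rows are worst-case numbers of battles, in units of $\Delta^{-2}\ln\frac1\delta$. The last row is regret on an instance with gaps $\Delta$ and $2\Delta$, in units of $\Delta^{-1}\ln T$.

| Task | Repetitions allowed | Distinct arms | Tight for |
|---|---|---|---|
| Find the winner | $O(n)$ | $\Theta(n+k^3)$ | $k\le n-\sqrt{\ln n}$ |
| Shortlist it among $L<n/2$ arms | $O(n)$ | $\Theta(n+k^3/L^2)$ | $k\le n/2$ |
| Certify it | $O(n)$ | $\Theta(nk^2)$ | $k<n$, small $\delta$ |
| Compete with the best legal battle | $O(n)$ | $\Theta((n-k)k^2)$ | $k<n$, $T\to\infty$ |

The upper bounds assume no transitivity. The lower bounds for certifying and for regret hold instance by instance.

**Organization.** Section 2 defines the problem. Section 3 gives the algorithms, whose proofs are in the Appendix. Section 4 proves the lower bounds, and Section 5 concludes.

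## 2 PROBLEM SETUP

Let $2\le k<n$ and $r=n-k$. In round $t$ the learner plays a set $S_t\subseteq[n]$ of exactly $k$ distinct arms and sees its winner. Throughout, $0<\delta\le1/16$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

### 2.1 Subset Choice Model

Arm $a$ beats arm $b$ in a duel with probability $Q_{ab}=\frac12+M_{ab}$, where $M\in[-\frac12,\frac12]^{n\times n}$ is skew-symmetric and unknown. The pairwise-subset choice model is

$$P_M(a\mid S)=\sum_{b\in S\setminus\{a\}}\frac{2Q_{ab}}{k(k-1)}=\frac1k+\frac{2}{k(k-1)}\sum_{b\in S}M_{ab},\qquad a\in S. \tag{1}$$

Equivalently, a uniformly random pair from $S$ duels, and only the winner is announced [1, Lemma 1].

We assume a Condorcet winner $a^*$, meaning that $\Delta_a:=M_{a^*a}>0$ for all $a\neq a^*$. In the analysis, arms are numbered so that $a^*=1$ and $0=\Delta_1<\Delta_2\le\dots\le\Delta_n$. We call $\Delta_2$ the *margin*.

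**Remark 1.** Contrary to Remark 1 of [1], the Condorcet winner need not be the likeliest winner of a battle. Take $Q_{12}=Q_{13}=0.55$ and $Q_{23}=1$. In $\{1,2,3\}$, arm 1 wins with probability $1.1/3$ and arm 2 with probability $1.45/3$. So advancing the most frequent winner of each battle can discard $a^*$.

**Remark 2.** The restriction $k<n$ is necessary when $n\ge3$. Let $M_{12}=M_{13}=\Delta$ and $M_{23}=3\Delta$, and let $M_{1b}=M_{2b}=\Delta$ for $b>3$. Rows 1 and 2 have equal sums. Exchanging these two labels changes $a^*$ but not the law of the battle $[n]$.

### 2.2 Measuring Performance

**Finding.** A *$(\Delta,\delta,L)$-finder* must, whenever the margin is at least $\Delta$, stop almost surely and return $L$ arms that include $a^*$ with probability at least $1-\delta$.

**Certifying.** A *$\delta$-certifier* must, on every matrix with a Condorcet winner, stop almost surely and return $a^*$ with probability at least $1-\delta$.

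For both tasks, $\tau$ denotes the number of battles played.

**Regret.** We use the loss of [1] and subtract that of the best legal battle:

$$R_T=\sum_{t=1}^T\frac1k\Big(\sum_{a\in S_t}\Delta_a-\sum_{a=1}^k\Delta_a\Big).$$

The horizon $T$ is known. An algorithm is *consistent* if $\mathbf E R_T=o(T^\alpha)$ for every $\alpha>0$ and every matrix with a Condorcet winner. We write $g_a=\Delta_a-\Delta_k$ for $a>k$.

## 3 PROPOSED ALGORITHMS

All three algorithms share one primitive. To *play a pool* $W$ of size $w\ge k$, offer a uniformly random $k$-subset of $W$ and record

$$Y_a(W)=\tfrac{w-1}{2}\big(w\,\mathbf 1\{a\text{ wins}\}-1\big),\qquad a\in W.$$

**Lemma 1.** *Let $W,W'$ be independently played pools of size at most $u$, both containing $a$. Then $D=Y_a(W)-Y_a(W')$ satisfies*

$$\mathbf E D=\sum_{b\in W}M_{ab}-\sum_{b\in W'}M_{ab},\qquad \operatorname{Var}D\le u^3,\qquad |D|\le u^2/2 .$$

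*For $0<\epsilon\le1$, the average of $N$ independent copies of $D$ deviates from $\mathbf ED$ by at least $\epsilon$ in a given direction with probability at most $\exp(-N\epsilon^2/(4u^3))$.*

Given a $k$-set $B$ and an arm $h\notin B$, a *probe of $h$ against $B$* plays the pools $B$ and $B\cup\{h\}$. It gives the unbiased estimate $Y_a(B)-Y_a(B\cup\{h\})$ of $M_{ha}$ for every $a\in B$.

### 3.1 Battling-Find

The subroutine *Bench-Hedge* reduces a candidate set $C$ to $\ell$ arms. It scores each candidate against a distribution $p$ on $C$. By skew-symmetry the $p$-average of the expected scores is zero, while the expected score of $a^*$ is positive. Exponential weights prevent $\ell+1$ arms from all keeping high scores.

Exponential weights in games [12] and their projection onto a capped simplex [13] are standard. Here the cap has a statistical role: it lets us draw a bench of $s$ distinct arms with marginals proportional to $p$.

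**Algorithm 1: Bench-Hedge$(C,\ell,\Delta,\delta)$**, for $m=|C|>\ell\ge1$.

1. Set $s=\min(\lceil \ell/2\rceil,r)$ and $u=\max(m,k+s)$. Fix a set $U$ with $C\subseteq U\subseteq[n]$ and $|U|=u$.
2. Set $V=5u^3/s^2$, $\eta=\Delta/(8V)$ and $N=\lceil 32V\Delta^{-2}(\ln\frac m\ell+2\ln\frac2\delta)\rceil$.
3. Let $\mathcal K$ be the set of distributions on $C$ with all entries at most $1/(\ell+1)$. Let $p_1$ be uniform on $C$.
4. For $t=1,\dots,N$:
   - Draw a $2s$-set $J\subseteq C$ with $\mathbf P(a\in J)=2s\,p_{t,a}$. Draw a uniform $s$-subset $R$ of $J$.
   - Play the pools $U$ and $U\setminus R$. For $a\in C\setminus R$, put $D_a=Y_a(U)-Y_a(U\setminus R)$.
   - Set $X_{t,a}=0$ on $R$, $\;X_{t,a}=\frac{2s-1}{s^2}D_a$ on $J\setminus R$, and $X_{t,a}=\frac1sD_a$ on $C\setminus J$.
   - Set $\tilde p_a\propto p_{t,a}e^{\eta X_{t,a}}$ and $p_{t+1}=\arg\min_{p\in\mathcal K}\mathrm{KL}(p\|\tilde p)$.
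5. Return $\ell$ arms with the largest totals $G_a=\sum_tX_{t,a}$.

Both pools are legal, since $k+s\le u\le n$. Since $2s\le\ell+1$, each number $2s\,p_{t,a}$ is at most 1. To draw $J$, lay intervals of these lengths end to end and keep those hit by a uniformly shifted integer grid.

**Lemma 2.** *If $a^*\in C$ and the margin is at least $\Delta$, then Bench-Hedge retains $a^*$ with probability at least $1-\delta$.*

*Battling-Find* applies this subroutine repeatedly, halving the list as in median elimination [14]. Its first and last stages are the expensive ones, so they receive most of the error budget.

**Algorithm 2: Battling-Find$(L,\Delta,\delta)$**

1. Set $C\leftarrow$ Bench-Hedge$([n],\max(L,r),\Delta,\delta/2)$. If $L\ge r$, return $C$.
2. Let $H$ be the largest integer with $2^HL<r$, and put $\delta_j=\frac\delta8(2^{-j}+2^{j-H})$.
3. For $j=H,H-1,\dots,0$, set $C\leftarrow$ Bench-Hedge$(C,2^jL,\Delta,\delta_j)$.
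4. Return $C$.

**Theorem 3 (Finding).** *For all $2\le k<n$ and $1\le L<n$, Battling-Find is a $(\Delta,\delta,L)$-finder. Its number of battles is deterministic and is*

$$O\!\left(\frac1{\Delta^2}\left[\Big(n+\frac{k^3}{L^2}\Big)\ln\frac1\delta+\frac{k^3}{(n-k)^2}\ln\frac{n}{L\delta}\right]\right).$$

### 3.2 Battling-Certify

The second algorithm guesses the margin, finds a candidate and checks it, following the explore-and-verify scheme of [8].

**Algorithm 3: Battling-Certify$(\delta)$.** For $j=1,2,\dots$, with $\epsilon_j=2^{-j}$:

1. Let $h$ be the arm returned by Battling-Find$(1,\epsilon_j,1/16)$.
2. Cover $[n]\setminus\{h\}$ by $\lceil (n-1)/k\rceil$ of its $k$-subsets. Probe $h$ against each subset $\lceil16(k+1)^3\epsilon_j^{-2}\ln(2nj^2/\delta)\rceil$ times.
3. For each $a\ne h$, estimate $M_{ha}$ by averaging the probes of the first subset containing $a$.
4. If every estimate is at least $\epsilon_j/2$, stop and return $h$.

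**Theorem 4 (Certifying).** *Battling-Certify is a $\delta$-certifier, and*

$$\mathbf E\tau=O\!\left(\frac{nk^2}{\Delta_2^2}\ln\frac{n\log_2(1/\Delta_2)}{\delta}\right).$$

### 3.3 Battling-Commit

By (1), the loss of a battle containing $a^*$ is an affine function of the probability that $a^*$ wins it. We can therefore test an outside arm by exchanging it with one member of the best battle and watching $a^*$. The division into estimation, verification and recovery follows [15].

Let Survey$(N)$ estimate each entry of $M$ above the diagonal from $N$ probes, clip it to $[-\frac12,\frac12]$, and complete the matrix by skew-symmetry. Put $N(x)=\lceil400(k+1)^3x^{-2}\ln T\rceil$.

**Algorithm 4: Battling-Commit$(T)$**, stopped after $T$ battles.

1. Let $\hat M=$ Survey$(\lceil\sqrt{\ln T}\rceil)$. If $\hat M$ has no Condorcet winner, go to step 5.
2. Order the arms as $b_1,\dots,b_n$, with $b_1$ the winner of $\hat M$ and $\hat\Delta_i=\hat M_{b_1b_i}$ nondecreasing. Put $\hat g_i=\hat\Delta_i-\hat\Delta_k$ and $\hat\gamma=\min(\hat\Delta_2,\hat g_{k+1})$. If $\hat\gamma<1/\ln T$, go to step 5.
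3. Put $W_i=\{b_1,\dots,b_{k-1},b_i\}$ for $i\ge k$, and take fresh samples:
   - (a) Estimate $M_{b_1b_i}$ for $2\le i\le k$ from $N(\hat\gamma)$ probes of $b_1$ against $\{b_2,\dots,b_{k+1}\}$.
   - (b) For each $i>k$, estimate $M_{b_1b_i}-M_{b_1b_k}$ from $N(\hat g_i)$ copies of $Y_{b_1}(W_i)-Y_{b_1}(W_k)$.
4. If each estimate in (a) is within $\hat\gamma/5$ of $\hat\Delta_i$, and each in (b) is within $\hat g_i/5$ of $\hat g_i$, play $W_k$ in all remaining rounds.
5. Otherwise run Survey$(\lceil\ln^2T\rceil)$. Commit to a best battle of the resulting matrix, or to any battle if it has no Condorcet winner.

**Theorem 5 (Regret).** *Battling-Commit is consistent. If $\gamma:=\min(\Delta_2,g_{k+1})>0$, then*

$$\limsup_{T\to\infty}\frac{\mathbf ER_T}{\ln T}=O\!\left(k^2\sum_{a>k}\frac1{g_a}+\frac{k^2\Delta_{k+1}}{\gamma^2}\right).$$

## 4 LOWER BOUNDS

All three lower bounds change the preferences of a single arm. Let $\tau_a$ be the number of battles containing $a$ up to time $\tau$.

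**Lemma 6.** *Let $M\neq M'$ have entries in $[-\frac14,\frac14]$ and differ only in row and column $a$. Suppose $\sum_{b\in S}|M_{ab}-M'_{ab}|\le\rho$ for every battle $S\ni a$. Then, for every almost surely finite stopping time $\tau$ and every event $\mathcal E$ determined at time $\tau$,*

$$\mathbf E_M\tau_a\ \ge\ \frac{k^3}{64\rho^2}\Big(\mathbf P_M(\mathcal E)\ln\frac1{\mathbf P_{M'}(\mathcal E)}-\ln2\Big).$$

*Proof.* Write $A=M-M'$ and $d(S)=\mathrm{KL}(P_M(\cdot\mid S)\,\|\,P_{M'}(\cdot\mid S))$. If $a\notin S$, then $d(S)=0$. Now let $a\in S$. By (1), $P_{M'}(b\mid S)\ge1/(2k)$ for all $b\in S$. Bounding KL by the $\chi^2$-divergence gives

$$d(S)\le\frac{8}{k(k-1)^2}\Big[\Big(\sum_{b\in S}A_{ab}\Big)^2+\sum_{b\in S}A_{ba}^2\Big]\le\frac{64\rho^2}{k^3}.$$

Treat each battle as a bandit arm. The change-of-measure inequality [16, Lemma 1] states that

$$\mathbf E_M\sum_{t\le\tau}d(S_t)\ge\mathrm{kl}\big(\mathbf P_M(\mathcal E),\mathbf P_{M'}(\mathcal E)\big),$$

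where $\mathrm{kl}$ is the Bernoulli divergence. Finally, $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. ∎

**Theorem 7 (Finding).** *Let $\Delta\le\frac14$ and $L<n/2$. For every $(\Delta,\delta,L)$-finder there is a matrix of margin $\Delta$ on which*

$$\mathbf E\tau=\Omega\Big(\Big(n+\frac{k^3}{L^2}\Big)\frac1{\Delta^2}\ln\frac1\delta\Big).$$

*Proof.* Fix $f$ with $2L+1\le f\le n$, and put $\varphi=\min(f,k)$. Arrange the arms in the tiers $\{1\}$, $\{2,\dots,f\}$ and $\{f+1,\dots,n\}$. Let $M_{ab}=\Delta$ when $a$ is in an earlier tier than $b$, and let $M_{ab}=0$ within a tier.

For $2\le a\le f$, obtain $M'$ by moving $a$ to a new top tier. Then $a$ is the winner of $M'$, with margin $\Delta$. Row $a$ changes by $2\Delta$ at arm 1, by $\Delta$ at the other arms of $[f]\setminus\{a\}$, and nowhere else. So Lemma 6 applies with $\rho=\varphi\Delta$.

Let $\mathcal E_a$ be the event that $a$ is not returned. Then $\mathbf P_{M'}(\mathcal E_a)\le\delta$. Only $L$ arms are returned, so

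$$\sum_{a=2}^f\mathbf P_M(\mathcal E_a)\ge f-1-L\ge\frac{f-1}2.$$

Also $\sum_{a=2}^f\tau_a\le\varphi\tau$ and $\ln 2\le\frac14\ln\frac1\delta$. Summing Lemma 6 over $a$ gives

$$\mathbf E_M\tau\ge\frac{(f-1)k^3}{256\,\varphi^3\Delta^2}\ln\frac1\delta .$$

Taking $f=n$ gives the term $n$, and taking $f=2L+1$ gives the term $k^3/L^2$. The larger of the two is at least half their sum. ∎

Every matrix in this proof is strongly stochastically transitive, so assuming transitivity would not reduce the cost.

**Corollary 8 (The threshold $n^{1/3}$).** *Let $\Delta\le\frac14$, $L<n/2$ and $n-k\ge L\sqrt{\ln(n/L)}$. The optimal worst-case number of battles for a $(\Delta,\delta,L)$-finder is*

$$\Theta\Big(\Big(n+\frac{k^3}{L^2}\Big)\frac1{\Delta^2}\ln\frac1\delta\Big).$$

*The condition on $n-k$ holds for $L=1$ when $k\le n-\sqrt{\ln n}$, and for every $L$ when $k\le n/2$.*

*Proof.* The condition gives $k^3r^{-2}\ln\frac n{L\delta}=O(k^3L^{-2}\ln\frac1\delta)$, so Theorems 3 and 7 match. The last claim follows from $\sqrt{\ln x}\le x/2$ with $x=n/L$. ∎

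Thus, for $k\le n/2$, the dueling budget narrows the field to about $\max(1,\sqrt{k^3/n})$ arms, and no further.

**Theorem 9 (Certifying).** *Let $M$ have a Condorcet winner and entries in $[-\frac14,\frac14]$. Put $\lambda_a=\sum_b\max(M_{ba},0)$. Every $\delta$-certifier satisfies*

$$\mathbf E_M\tau\ge\frac{k^2}{128}\ln\frac1\delta\sum_{a\ne a^*}\frac1{\lambda_a^2}.$$

*In particular, if $a^*$ beats every arm by $\Delta$ and all other pairs are tied, then $\mathbf E_M\tau\ge\frac{(n-1)k^2}{128\Delta^2}\ln\frac1\delta$.*

*Proof.* Fix $a\ne a^*$ and a small $\epsilon>0$. Set $M'_{ab}=-M'_{ba}=\max(M_{ab},\epsilon)$ for $b\ne a$, and keep all other entries. Then $a$ is the winner of $M'$, and we may take $\rho=\lambda_a+n\epsilon$.

The event of returning the winner of $M$ has probability at least $1-\delta$ under $M$ and at most $\delta$ under $M'$. Moreover, $(1-\delta)\ln\frac1\delta-\ln2\ge\frac12\ln\frac1\delta$. Applying Lemma 6 and letting $\epsilon\to0$ gives

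$$\mathbf E_M\tau_a\ge\frac{k^3}{128\lambda_a^2}\ln\frac1\delta.$$

Sum over $a$ and use $\sum_a\tau_a=k\tau$. ∎

**Remark 3.** Theorems 4 and 9 match in the worst case once $\delta\le1/(n\log_2(1/\Delta))$. Certifying then costs $\Theta(\min(k^2,n/k))$ times as much as finding. This ratio reaches $n^{2/3}$ at $k\approx n^{1/3}$.

The gap comes from the duty to stop. Suppose $k\le n-\sqrt{\ln n}$, and run Battling-Find$(1,2^{-j},\delta/(2j^2))$ for $j=1,2,\dots$ without knowing the margin $\Delta$. By a union bound, with probability at least $1-\delta$ every run with $2^{-j}\le\Delta$ succeeds. The latest answer is then correct forever after $O\big((n+k^3)\Delta^{-2}\ln\frac{\log_2(1/\Delta)}\delta\big)$ battles.

**Theorem 10 (Regret).** *Let $M$ have a Condorcet winner, entries in $[-\frac14,\frac14]$, and $g_{k+1}>0$. Every consistent algorithm satisfies*

$$\liminf_{T\to\infty}\frac{\mathbf E_MR_T}{\ln T}\ge\frac{k^2}{64}\sum_{a>k}\frac1{g_a}.$$

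*Proof.* Take $\tau=T$. Each arm $a>k$ in a battle displaces an arm of $[k]$, whose gap is at most $\Delta_k$. Hence $R_T\ge\frac1k\sum_{a>k}g_a\tau_a$ under $M$.

Fix $a>k$ and $0<\epsilon<\Delta_k$. Obtain $M'$ by setting $M'_{1a}=-M'_{a1}=\Delta_k-\epsilon$. Arm 1 is still the Condorcet winner, and every battle omitting $a$ now has regret at least $\epsilon/k$.

Let $\mathcal E=\{\tau_a\le T/2\}$. Consistency and Markov's inequality give $\mathbf P_M(\mathcal E)\to1$ and $\mathbf P_{M'}(\mathcal E)\le T^{-1+o(1)}$. Lemma 6 with $\rho=g_a+\epsilon$ yields

$$\liminf_{T\to\infty}\frac{\mathbf E_M\tau_a}{\ln T}\ge \frac{k^3}{64(g_a+\epsilon)^2}.$$

Let $\epsilon\to0$, multiply by $g_a/k$, and sum over $a$. ∎

**Remark 4.** Let $\Delta\le\frac18$, with $\Delta_a=\Delta$ for $2\le a\le k$, $\Delta_a=2\Delta$ for $a>k$, and all other pairs tied. By Theorems 5 and 10, the optimal coefficient of $\ln T$ is $\Theta(k^2(n-k)/\Delta)$. With repetitions it is $O(n/\Delta)$ [2], even though the benchmark is then more demanding.

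## 5 CONCLUSION AND FUTURE WORK

In the pairwise-subset model, independence from $k$ rests on repeated arms. With distinct arms it survives for finding the winner while $k=O(n^{1/3})$. Certification and regret pay a factor $k^2$ from the start.

Three gaps remain between our bounds:

- When $n-k<\sqrt{\ln n}$ and $\delta>1/n$, the bounds for finding a single arm can differ by a factor $O(\ln n)$. Shortlists outside the range of Corollary 8 are also not settled.
- The bounds for certifying differ by a logarithmic factor at moderate $\delta$.
- The additive term in Theorem 5 is not shown to be necessary.

It would also be interesting to treat a user who compares three or more random members of the battle.

## APPENDIX

We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$.

### A Proof of Lemma 1

A uniform pair from a uniform $k$-subset of $W$ is a uniform pair from $W$. So the winner of the pool obeys (1) with $(W,w)$ in place of $(S,k)$. This gives $\mathbf EY_a(W)=\sum_{b\in W}M_{ab}$.

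Arm $a$ can win only if it belongs to the pair, which has probability $2/w$. Hence

$$\operatorname{Var}Y_a(W)\le\Big(\frac{w(w-1)}2\Big)^2\frac2w\le \frac{u^3}2.$$

Both $Y_a(W)$ and $Y_a(W')$ lie in $[-\frac{u-1}2,\frac{(u-1)^2}2]$. The three claims about $D$ follow.

For $\theta=\epsilon/(2u^3)$ we have $|\theta(D-\mathbf ED)|\le1$, so $\mathbf Ee^{\pm\theta(D-\mathbf ED)}\le e^{\theta^2u^3}$. Markov's inequality bounds each tail by $e^{N(\theta^2u^3-\theta\epsilon)}=e^{-N\epsilon^2/(4u^3)}$. ∎

### B Proof of Lemma 2

Let $\mathbf E_t$ denote expectation given the history before iteration $t$.

**Step 1: the scores are unbiased.** Given $J$ and $R$, Lemma 1 shows that $D_a$ has mean $\sum_{b\in R}M_{ab}$. Now condition only on $J$.

- If $a\notin J$, each $b\in J$ lies in $R$ with probability $\frac12$.
- If $a\in J$ and $b\in J\setminus\{a\}$, then $\mathbf P(a\notin R,\,b\in R)=\frac{s}{2(2s-1)}$.

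With the weights in Algorithm 1, both cases give $\mathbf E_t[X_{t,a}\mid J]=\frac1{2s}\sum_{b\in J}M_{ab}$. Averaging over $J$,

$$\mathbf E_tX_{t,a}=\sum_{b\in C}M_{ab}\,p_{t,b}.$$

The weights are at most $2/s$. Thus $\mathbf E_tX_{t,a}^2\le\frac4{s^2}(u^3+\frac{s^2}4)\le V$. Also $|X_{t,a}|\le u^2/s\le V$, so $|\eta X_{t,a}|\le1$.

**Step 2: two exponential moments.** Let $Z_t=\sum_ap_{t,a}e^{\eta X_{t,a}}$. Skew-symmetry gives $\sum_{a,b}p_{t,a}M_{ab}p_{t,b}=0$, so $\mathbf E_tZ_t\le e^{\eta^2V}$.

The cap gives $p_{t,a^*}\le\frac12$, so $\mathbf E_tX_{t,a^*}\ge\Delta/2$. Hence $\mathbf E_te^{-\eta X_{t,a^*}}\le e^{\eta^2V-\eta\Delta/2}$.

Iterate each bound over $t$ and apply Markov's inequality. With probability at least $1-\delta$, both of the following hold:

$$\sum_{t}\ln Z_t\le N\eta^2V+\ln\frac2\delta,\qquad \eta G_{a^*}\ge N\Big(\frac{\eta\Delta}2-\eta^2V\Big)-\ln\frac2\delta. \tag{2}$$

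**Step 3: few arms score highly.** The Pythagorean inequality for KL projection onto a closed convex set [17] gives $\mathrm{KL}(q\|p_{t+1})\le\mathrm{KL}(q\|\tilde p)$ for every $q\in\mathcal K$. Therefore

$$\mathrm{KL}(q\|p_{t+1})\le\mathrm{KL}(q\|p_t)-\eta\langle q,X_t\rangle+\ln Z_t .$$

This holds on every sample path for all $q\in\mathcal K$ at once. We may therefore take $q$ uniform on $\ell+1$ arms with the largest totals. Summing over $t$,

$$\eta\langle q,G\rangle\le\ln\frac m{\ell+1}+\sum_t\ln Z_t.$$

Combine this with (2) and the values of $\eta$ and $N$:

$$\eta\big(G_{a^*}-\langle q,G\rangle\big)\ge\frac{N\Delta^2}{32V}-2\ln\frac2\delta-\ln\frac m{\ell+1}>0.$$

So $G_{a^*}$ strictly exceeds the $(\ell+1)$-th largest total, and $a^*$ is returned. ∎

### C Proof of Theorem 3

Since $\sum_j\delta_j\le\delta/2$, correctness follows from Lemma 2 and a union bound. A call with error parameter $\delta'$ plays $2N=O(\Delta^{-2}u^3s^{-2}\ln\frac m{\ell\delta'})$ battles. We omit the factor $\Delta^{-2}$ below.

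In the first call, $u=n$ and $s\ge r/2$. Using $n^3\le4k^3+4r^3$ and $r\ln(n/r)\le n$, its cost is

$$O\Big(\Big(\frac{k^3}{r^2}+r\Big)\ln\frac{n}{\max(L,r)\,\delta}\Big)=O\Big(\frac{k^3}{r^2}\ln\frac n{L\delta}+n\ln\frac1\delta\Big).$$

In call $j$ we have $\ell=2^jL<r$, $\;m\le2\ell$ and $s=\lceil\ell/2\rceil$. Hence $u\le k+2\ell$ and

$$\frac{u^3}{s^2}\le\frac{16k^3}{\ell^2}+128\ell\le\frac{16k^3}{4^{j}L^2}+\frac{128\,r}{2^{H-j}},\qquad \ln\frac m{\ell\delta_j}\le\ln\frac{16}\delta+\min(j,H-j).$$

The series $\sum_jj4^{-j}$ and $\sum_jj2^{-j}$ converge. These calls therefore cost $O((k^3/L^2+r)\ln\frac1\delta)$ in total. ∎

### D Proof of Theorem 4

Condition on the candidate $h$ of epoch $j$. By Lemma 1, a given estimate deviates by $\epsilon_j/2$ in a given direction with probability at most $\delta/(2nj^2)$.

If $h\neq a^*$, then $M_{ha^*}<0$, so stopping requires such a deviation for $a^*$. Summing over $j$ bounds the error probability by $\delta$.

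Let $j_0=\lceil\log_2(1/\Delta_2)\rceil$. In an epoch $j\ge j_0$, we have $h=a^*$ except with probability $1/16$. In that case all checks pass except with probability $\delta/2$. So each such epoch fails to stop with conditional probability at most $1/8$.

By Theorem 3 and $k<n$, step 1 of epoch $j$ costs $O(4^jnk^2\ln n)$. The whole epoch costs $c_j=O(4^jnk^2\ln(nj/\delta))$. Therefore

$$\mathbf E\tau\le\sum_{j\le j_0}c_j+\sum_{j>j_0}8^{-(j-j_0)}c_j=O\Big(4^{j_0}nk^2\ln\frac{nj_0}\delta\Big).\qquad∎$$

### E Proof of Theorem 5

Here $O_M$ allows constants depending on $M$, $n$ and $k$, and $c$ denotes positive constants of this kind. At most $O_M(\ln^3T)$ battles precede the commitment, because step 3 is run only when $\hat\gamma\ge1/\ln T$.

**Wrong commitments are rare.** Call step 3 *accurate* if its errors are at most $\hat\gamma/10$ in (a) and $\hat g_i/10$ in (b). By Lemma 1, whatever the first survey returned, step 3 is inaccurate with probability at most $2n/T$.

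Suppose step 3 is accurate and step 4 accepts. For $2\le j\le k$ we have $|M_{b_1b_j}-\hat\Delta_j|\le0.3\hat\gamma$. For $i>k$ we have $M_{b_1b_i}-M_{b_1b_k}\ge0.7\hat g_i\ge0.7\hat\gamma$. Together these give

$$0<M_{b_1b_j}\le M_{b_1b_k}+0.6\hat\gamma<M_{b_1b_i}.$$

So $b_1=a^*$ and $W_k$ is optimal.

Step 5 chooses an optimal battle if its errors are below a third of the smallest nonzero difference among $\Delta_1,\dots,\Delta_n$. By Lemma 1, this fails with probability at most $n^2e^{-c\ln^2T}$.

Wrong commitments thus contribute $O_M(1)$ to the expected regret. Hence $\mathbf ER_T=O_M(\ln^3T)$, which proves consistency.

**The cost of exploration.** Now let $\gamma>0$. The first survey costs $O_M(\sqrt{\ln T})$. Let $\Gamma$ be the event that all its errors are at most $\gamma/100$. Then $\mathbf P(\Gamma^c)\le n^2e^{-c\sqrt{\ln T}}$, so exploration on $\Gamma^c$ contributes $o(1)$.

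On $\Gamma$ we have $b_1=1$ and $W_k=[k]$. Each $\hat\Delta_i$ is within $\gamma/100$ of both $\Delta_{b_i}$ and $\Delta_i$. It follows that $\hat\gamma\ge\gamma/2$ and that $\hat g_i\ge g_i/2$ for $i>k$. For large $T$, step 3 is therefore run.

The values $\hat\Delta_i$ and $\hat g_i$ are within $\gamma/50\le\hat\gamma/10$ of the quantities estimated in step 3. So step 4 accepts whenever step 3 is accurate. On $\Gamma$, step 5 is thus reached with probability at most $2n/T$, and its survey contributes $o(1)$.

It remains to bound the regret of step 3 on $\Gamma$.

- Each battle in (a) lies inside $[k]\cup\{b_{k+1}\}$. Its regret is at most $\Delta_{b_{k+1}}/k\le2\Delta_{k+1}/k$.
- In (b), $W_k$ has zero regret, and $W_i$ has regret $(\Delta_{b_i}-\Delta_{b_k})/k\le2\hat g_i/k$.

The total is at most

$$2N(\hat\gamma)\frac{2\Delta_{k+1}}k+\sum_{i>k}N(\hat g_i)\frac{2\hat g_i}k=O\Big(\frac{k^2\Delta_{k+1}}{\gamma^2}+k^2\sum_{i>k}\frac1{g_i}\Big)\ln T.\qquad∎$$
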